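# SHIFTS THAT PRESERVE Q-SUPERLINEAR CONVERGENCE OF THE SHIFTED BFGS METHOD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Variable metric (VM) methods approach the minimizer $x^*$ of $f:\mathcal R^N\to\mathcal R$ by steps $x_{k+1}=x_k+t_kd_k$, $k\ge1$. Let $G(x)$ be the Hessian, $f_k=f(x_k)$, $g_k=\nabla f(x_k)\ne0$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We require

$$d_k=-H_kg_k,\qquad f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k,\tag{1}$$

with $0<\varepsilon_1<1/2$, $\varepsilon_1<\varepsilon_2<1$, and we take $t_k=1$ whenever this value satisfies (1). Index $k$ is often dropped, and $+$ then stands for $k+1$.

In the shifted VM methods of Vlček and Lukšan [10], [11], $H=\zeta I+A$, where $\zeta>0$ and $A\succeq0$. Their shifted BFGS update (with $\varrho=1$) is

$$A_+=VAV^T+\tilde s\tilde s^T/\tilde b,\qquad V=I-\tilde sy^T/\tilde b,\qquad \tilde s=s-\zeta_+y,\qquad\tilde b=\tilde s^Ty.\tag{2}$$

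It gives $H_+y=s$ for every shift with $\tilde b>0$. They put $\zeta_+=\mu\,s^Ty/y^Ty$, where $\mu\in(0,1)$ is either constant or

$$\mu=\sqrt{\zeta\,y^Ty/y^THy}\,\big/\,(1+\sin\theta),\qquad\theta=\angle(s,y),\tag{3}$$

and they prove global convergence under restrictions on $\mu$.

The standard BFGS method is also Q-superlinearly convergent, see [8], [1]. We ask how much the shift may vary before this property is lost. The answer is the following condition:

**(V)** $\zeta_k=\alpha_k+\beta_k$, where the sequences $\alpha_k$ and $\beta_k|\beta_k|$ have bounded variation.

Consider uniformly convex functions whose Hessian is bounded by $\overline G$ and Hölder continuous at $x^*$, and shifts in a compact subinterval of $(0,1/\overline G)$. In Section 2 we prove that (V) gives Q-superlinear convergence from every start. In Section 3 we prove the converse for $N\ge3$: every prescribed sequence violating (V) fails on some $C^\infty$ function, for suitable $x_1$ and $A_1$. Constant $\mu$ and rule (3) can fail already for $N=2$. The counterexamples concern the Q-rate only, and limited-memory updates are not treated.

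The closest earlier results appear to be those on secant methods with a prescribed part [3], [4]. There this part is a Hölder continuous function of the iterate, which corresponds to $\sum|\zeta_k-\zeta_*|<\infty$. Explicit rates for the unshifted method are given in [6], [9], and another diagonal perturbation of the BFGS update is studied in [7]. We know of no earlier necessary and sufficient condition on the shifts.

We use the potential of Byrd and Nocedal [1], with a moving reference matrix as in [9]. It is known from Ge and Powell [5] that the standard VM matrices converge under unit steps. Lemma 2.2 is a quantitative estimate in a related spirit.

## 2. Admissible shifts

We denote $B=H^{-1}$ and $\delta_k=\zeta_{k+1}-\zeta_k$. For real $\beta,\beta'$ we have

$$\tfrac12|\beta-\beta'|(|\beta|+|\beta'|)\le\big|\,\beta|\beta|-\beta'|\beta'|\,\big|\le|\beta-\beta'|(|\beta|+|\beta'|).\tag{4}$$

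Thus (V) implies that $\zeta_k$ converges and that every subsequence has square-summable increments. Condition (V) holds for bounded monotone sequences and for their square-summable perturbations. For $\zeta_k=\zeta_*+k^{-p}\sin k^q$, with $p>0$ and $0<q<1$, it holds exactly when $q<2p$: differentiate for sufficiency, and use the successive extrema for necessity.

**Assumption 2.1.** *Function $f$ is $C^2$, all eigenvalues of $G(x)$ lie in $[\underline G,\overline G]\subset(0,\infty)$, and $\|G(x)-G(x^*)\|\le L|x-x^*|^\gamma$ for some $L,\gamma>0$ and all $x$.*

**Assumption 2.2.** *The shifts satisfy $0<\underline\zeta\le\zeta_k\le\overline\zeta<1/\overline G$.*

**Theorem 2.1.** *Consider method (1), (2) with any $x_1$ and $A_1\succeq0$, and let Assumptions 2.1 and 2.2 hold.*

*(a) If $\delta_k\to0$, then $|x_k-x^*|^{1/k}\to0$.*

*(b) If (V) holds, then $t_k=1$ for large $k$ and $\sum_k|x_{k+1}-x^*|^2/|x_k-x^*|^2<\infty$.*

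The shifts may be computed during the run. For example, part (b) covers $\zeta_+=\min(\zeta,\mu\,s^Ty/y^Ty)$ with constant $\mu$ and $\zeta_1<1/\overline G$.

### 2.1. Global convergence

Constants $C$ do not depend on the iteration. Let

$$G_k=\int_0^1G(x_k+ts_k)\,dt,\qquad M_k=G_k^{-1}-\zeta_{k+1}I.$$

Matrices $M_k$ are bounded and uniformly positive definite, and $\tilde s=My$. Fix $c\ge1$ with $cM_k\succeq\overline\zeta I$ for all $k$, and put

$$X=(1+c)M^{1/2}(A+cM)^{-1}M^{1/2},\quad Z=I-X,\quad u=\frac{M^{1/2}y}{|M^{1/2}y|},\quad P=I-uu^T,\quad r=|Zu|.$$

Then $0\prec X\preceq2I$ and $r\le\|Z\|\le1$, even if $A$ is singular or large. For $R\succ0$ and $Y=(A+cR)^{-1}$ define

$$\Psi(A,R)=\operatorname{tr}[(1+c)RY]-\ln\det[(1+c)RY]\ge N.$$

Its gradient with respect to $R$ is

$$(1+2c)Y-c(1+c)YRY-R^{-1}.\tag{5}$$

Hence $\Psi$ is Lipschitz in $R$ on compact convex sets of positive definite matrices, uniformly in $A\succeq0$.

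**Lemma 2.1.** *For all $k$, and all $\beta$ in a fixed neighbourhood of zero,*

$$\|Z_+-PZP\|\le C(r^2+\|M_+-M\|),\tag{6}$$

$$\Psi(A_+,M+\beta I)\le\Psi(A,M+\beta I)-r^2/4+C|\beta|r,\tag{7}$$

$$M^{1/2}(y-Bs)/|M^{1/2}y|=TZu+O(|\delta|),\tag{8}$$

*where $\|T\|\le C$ and $z^TTz\ge\frac34|z|^2$ for all $z$.*

**Proof.** Define $X',Z'$ like $X,Z$, using $A_+$ and the old matrix $M$. By (2), $X'^{-1}=PX^{-1}P+uu^T$. With $\xi=u^TXu\in(0,2]$ this gives

$$X'=X-Xuu^TX/\xi+uu^T,\qquad\det X'=\det X/\xi,\qquad Z'=PZP+PZuu^TZP/\xi.$$

Since $\xi\ge1-r$ and $\|Z'\|\le1$, we get $\|Z'-PZP\|\le8r^2$, and so $\|X'-X\|\le Cr$. Matrix $Z$ is Lipschitz in $M$, uniformly in $A$, which proves (6).

Next, $r^2=(1-\xi)^2+|PZu|^2$, so that

$$\Psi(A,M)-\Psi(A_+,M)=\xi-1-\ln\xi+|PZu|^2/\xi\ge r^2/4.$$

For $R=M+tI$ with small $t$ we have $Y=(I+ctY_0)^{-1}Y_0$, where $Y_0=(A+cM)^{-1}$. Replacing $A$ by $A_+$ therefore changes (5) by $O(r)$. Integration over $t$ from $0$ to $\beta$ gives (7).

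Finally, $y-Bs=B[(A-M)y-\delta y]$ and $Z=M^{1/2}(A+cM)^{-1}(A-M)M^{-1/2}$. Thus (8) holds with $T=I+M^{1/2}B(cM-\zeta I)M^{-1/2}$, which is bounded because $B\preceq I/\zeta$. With $v=M^{-1/2}z$ and $w=M^{1/2}z$,

$$z^TTz=|z|^2+c\,w^TBw-\zeta\,w^TBv\ge|z|^2-\frac{\zeta^2}{4c}v^TBv\ge\frac34|z|^2.\qquad\square$$

**Proof of Theorem 2.1(a).** Uniform convexity and (1) give $f_k-f_{k+1}\ge\varepsilon_1\underline G|s_k|^2/2$, so $s_k\to0$. The Hessian is uniformly continuous on the initial level set, hence $M_{k+1}-M_k\to0$. Summing (7) with $\beta=0$ gives $\sum_{k\le n}r_k^2=o(n)$.

By (8), $|(B_k-G_k)d_k|\le C(r_k+|\delta_k|)|d_k|$. Thus the cosine of the angle between $d_k$ and $-g_k=B_kd_k$ exceeds a positive constant infinitely often. Conditions (1) then imply $x_k\to x^*$, by the usual Zoutendijk argument.

A Taylor expansion shows, as in [2], that $t=1$ satisfies (1) once $|x_k-x^*|$ and $|(B_k-G(x^*))d_k|/|d_k|$ are small. In that case $g_+=y-Bs$. So there is $r_0>0$ such that, for large $k$,

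$$r_k\le r_0\quad\Longrightarrow\quad t_k=1,\qquad|g_{k+1}|\le C(r_k+|\delta_k|)|g_k|.\tag{9}$$

Consequently, for every $\epsilon>0$, all but $o(n)$ of the first $n$ steps multiply $f_k-f(x^*)$ by at most $\epsilon$. The other steps do not increase it. $\square$

### 2.2. Superlinear convergence

Inequality (7) alone can absorb only square-summable $\beta_k$. To go further, we use the fact that the error of a unit step determines the next direction. Let $|Z|=(Z^2)^{1/2}$ and

$$\rho_k=u_k^T|Z_k|u_k\le r_k,\qquad\omega_k=(f_k-f(x^*))^{\gamma/2},\qquad\vartheta_k=\omega_k+|\delta_k|+|\delta_{k+1}|.$$

Suppose that $\delta_k\to0$. Then $\sum\omega_k<\infty$ by part (a). Moreover, $\|G_{k+1}-G_k\|\le C\omega_k$ and $\|M_{k+1}-M_k\|\le C\vartheta_k$.

**Lemma 2.2.** *For large $k$ we have $r_k\le C(\rho_k+\rho_{k+1}+r_k^2+r_{k+1}^2+\vartheta_k)$.*

**Proof.** We may assume that $r_k$ exceeds a large fixed multiple of $|\delta_k|$ and that $r_k,r_{k+1}$ are below a small fixed constant. Otherwise the claim is trivial.

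By (8) and (9), the cosine of the angle between $M_k^{1/2}g_{k+1}$ and $Z_ku_k$ is at least some $c_0>0$, determined by the bound on $T$. By (9) at step $k+1$, the direction of $M_k^{1/2}g_{k+1}$ is within $c_0/2$ of $-u_{k+1}$. The Schwarz inequality now gives

$$(c_0r_k/2)^2\le(u_{k+1}^TZ_ku_k)^2\le\rho_k\,u_{k+1}^T|Z_k|u_{k+1}\le\rho_k\,[\rho_{k+1}+C(r_k+\vartheta_k)].$$

The last step uses (6) and the inequality $\||Z|-|Z'|\|_F\le\|Z-Z'\|_F$ for symmetric matrices. Solving for $r_k$ proves the lemma. $\square$

**Proof of Theorem 2.1(b).** If $\lim\beta_k\ne0$, then $\beta_k$ has bounded variation by (4) and can be included in $\alpha_k$. We may thus assume that $\tau_k=|\beta_{k+1}|\to0$. By (4), the sequences

$$\delta_k^2,\qquad\tau_k\vartheta_k,\qquad(\tau_{k+1}-\tau_k)^2,\qquad|\tau_{k+1}^2-\tau_k^2|\tag{10}$$

are summable. All sums below run from a large fixed index to $n$.

Matrices $M_k+\beta_{k+1}I=G_k^{-1}-\alpha_{k+1}I$ have bounded variation, so (7) gives $\sum r_k^2\le C+C\sum\tau_kr_k$. We insert Lemma 2.2 and use

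$$\tau_k\rho_{k+1}\le\tau_{k+1}\rho_{k+1}+|\tau_{k+1}-\tau_k|\,r_{k+1}.$$

By (10), $\tau_k\to0$ and Young's inequality, the terms containing $r_k$ or $r_{k+1}$ can be absorbed on the left. Thus

$$\sum r_k^2\le C_1+C_1\sum\tau_k\rho_k.\tag{11}$$

To bound the last sum, let $\psi_\tau(t)=\max(\tau|t|-t^2,0)$. This function has Lipschitz constant $\tau$, and $|\psi_\tau-\psi_{\tau'}|\le|\tau^2-\tau'^2|$. Function $\varphi(t)=\psi_\tau(t)+t^2=\max(\tau|t|,t^2)$ is convex. Jensen's inequality, applied to an orthonormal eigenbasis of $PZP$ in $u^\perp$, gives

$$\operatorname{tr}\varphi(PZP)\le\operatorname{tr}\varphi(Z)-u^T\varphi(Z)u\le\operatorname{tr}\varphi(Z)-\tau\rho.$$

Since $\|Z\|_F^2-\|PZP\|_F^2\le2r^2$, we obtain from (6), for any fixed $K>0$,

$$\operatorname{tr}\psi_{K\tau_{k+1}}(Z_{k+1})\le\operatorname{tr}\psi_{K\tau_k}(Z_k)-K\tau_k\rho_k+2r_k^2+CK\tau_k(r_k^2+\vartheta_k)+NK^2|\tau_{k+1}^2-\tau_k^2|.$$

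Summation gives $K\sum\tau_k\rho_k\le3\sum r_k^2+C_K$, with $C_K$ independent of $n$. For $K=6C_1$, this and (11) bound $\sum r_k^2$ independently of $n$. The assertion follows from (9). $\square$

## 3. Inadmissible shifts

We say that the method *fails* on $f$ if, for some $x_1$ and initial matrix, all unit steps satisfy (1), $x_k\to x^*$ and $\limsup|x_{k+1}-x^*|/|x_k-x^*|>0$.

**Theorem 3.1.** *Let a prescribed sequence with $0<\underline\zeta\le\zeta_k\le\overline\zeta$ violate (V), and let $N\ge3$. Then method (1), (2) fails on a $C^\infty$ function for which Assumptions 2.1 and 2.2 hold. If $\zeta_k$ has no limit or $\sum\delta_k^2=\infty$, then $N=2$ suffices.*

**Theorem 3.2.** *Let $\mu\in(0,1)$ be constant, or be given by (3) in all iterations, and let $N\ge2$. Then method (1), (2) fails on a $C^\infty$ function satisfying Assumption 2.1.*

It suffices to treat $N\le3$, since uncoupled variables starting at their minimizers can be added.

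### 3.1. Runs with prescribed gradients

Fix a symmetric matrix $Q$ with $I\preceq Q^{-1}\preceq2I$. We choose the vectors $g_k$, put $s_k=-H_kg_k$, and update by (2).

**Lemma 3.1.** *There is $\kappa>0$, depending only on $\varepsilon_1,\varepsilon_2$, with the following property. If $|g_1|\le1$ and*

$$0<|g_{k+1}|\le\kappa|g_k|,\qquad|y_k-Qs_k|\le\kappa|g_k|^k,\qquad k\ge1,\tag{12}$$

*then these data come from a run with unit steps satisfying (1), on a $C^\infty$ function with $\|G(x)-Q\|\le1/4$ that is quadratic outside a compact set.*

**Proof.** Put $x_k=-\sum_{i\ge k}s_i$. Then $\hat g_k=g_k-Qx_k=-\sum_{i\ge k}(y_i-Qs_i)$ satisfies $|\hat g_k|\le2\kappa|g_k|^k$. Thus $|x_k|$ is comparable with $|g_k|$, and $|x_{k+1}|\le|x_k|/2$.

Let $\chi$ be smooth, equal to one near zero, and supported in the ball of radius $1/4$. Define

$$f(x)=\tfrac12x^TQx+\sum_k\chi\big((x-x_k)/|x_k|\big)\,\hat g_k^T(x-x_k).$$

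The supports are disjoint, and the $j$th derivative of the $k$th term is at most $C_j\kappa|g_k|^{k+1-j}$. Hence $f\in C^\infty$, $x^*=0$ and $G(x)=Q+O(\kappa)$. Also $\nabla f(x_k)=g_k$, $f_{k+1}-f_k=(\frac12+O(\kappa))g_k^Ts_k$ and $g_{k+1}^Ts_k=O(\kappa)g_k^Ts_k$, which gives (1). $\square$

We divide the run into *blocks* of at least three steps. A block *along* a unit vector $v$ starts with $g_j$ parallel to $v$ and $QH_jv=h_jv$. In all but its last two steps we put

$$g_{k+1}=(1-h_k+\nu_k)g_k,\qquad\nu_k\notin\{0,h_k-1\}.$$

Since $H_+y=s$, vector $v$ remains an eigenvector, with $h_{k+1}=h_k/(h_k-\nu_k)\ne1$. In the last two steps, starting from $g_k=\lambda v$, we put

$$g_{k+1}=(1-h_k)\lambda(v+\xi v^\circ),\qquad g_{k+2}=(1-h_k)\lambda\,\tau v',$$

where $v^\circ$ is an auxiliary unit vector, $\tau\ne0$, and $v'$ is the direction of the next block.

Update (2) is unchanged when $s$ and $y$ are multiplied by the same number. The matrices therefore depend smoothly on $\nu_k,\xi,\tau,v'$, also at $\nu_k=\xi=\tau=0$. At these values we obtain the *ideal block*, in which every update uses the pair $(s,y)=(Q^{-1}v,v)$.

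We choose the $\nu_k$ successively, and then $\xi,\tau$, sufficiently small. The second inequality in (12) then holds, and the block is arbitrarily close to the ideal one. Its first ratio $|g_{j+1}|/|g_j|$ is arbitrarily close to $|h_j-1|$, and its other ratios are arbitrarily small.

It remains to make $v'$ an exact eigenvector of the final matrix $QH$. Suppose that $v$ lies in a plane $\Pi$ invariant under $Q$ and $A$, and that the ideal final $QH$ has an eigenvalue $h\ne1$ in $\Pi$. Take $\xi=0$ and $v'\in\Pi$. The eigenvalue is simple in $\Pi$, and the final matrix does not depend on $v'$ when $\tau=0$. Thus the implicit function theorem provides $v'$ for all small $\tau$, and $\Pi$ stays invariant. We call this a *plane switch*.

We need a second kind of switch for $N=3$, $Q^{-1}=I+zz^T$, $|z|=1$. Call $H$ *split* if it has an invariant plane containing $z$. Let $\mathcal K$ be a compact set of matrices $Q^{-1}+e\,pp^T$ with $e>0$, $|p|=1$ and $0<|p^Tz|<1$. For $H$ near $\mathcal K$, the largest eigenvalue of $QH$ is simple, with eigenvector $n$ neither parallel nor orthogonal to $z$.

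Let $w(H)$ be a unit normal to $\Pi=\operatorname{span}(z,n)$, and let $\hat v(H)\in\Pi$ be a unit vector with $\hat v^TQ^{-1}n=0$. These vectors are locally smooth in $H$, and $w^THn=\hat v^THn=w^TQ^{-1}\hat v=0$. Hence $H$ is split exactly when

$$\phi(H)=w^T(H-Q^{-1})\hat v=0,$$

and then $w$ and $\hat v$ are eigenvectors of $QH$.

**Lemma 3.2.** *Fix $\mathcal K$ and $\zeta_*\in(0,1)$. Suppose that, three steps before the end of a block, $H$ is split and sufficiently close to $\mathcal K$, and $v$ is one of $\hat v(H),w(H)$. Let the shifts in these steps be sufficiently close to $\zeta_*$. Then arbitrarily small parameters can be chosen so that the final matrix is split and the next block runs along the other of its two vectors $\hat v,w$.*

**Proof.** Let $v^\circ$ be the other of the two vectors, and let $\nu$ be the parameter of the first of the three steps. Regard $\phi$ of the final matrix as a function of $(\nu,\xi)$ at $\tau=0$. It vanishes for $\xi=0$.

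We claim that $\partial_\nu\partial_\xi\phi(0,0)\ne0$. By compactness, it suffices to check this for $H\in\mathcal K$ and constant shift $\zeta_*$. The last step then has $Hy=s$ and changes nothing. The preceding pair is proportional to $(Q^{-1}v,\ v+\nu\xi v^\circ)$, so $\phi=F(\nu,\nu\xi)$ with a smooth function $F$. Differentiating $H_+(v+tv^\circ)=Q^{-1}v$ with respect to $t$ at $\nu=t=0$ gives $\dot H_+v=-Q^{-1}v^\circ$. Matrix $H-Q^{-1}$ annihilates $\hat v$ and $w$, so their variations do not contribute, and

$$\partial_\nu\partial_\xi\phi(0,0)=\partial_2F(0,0)=-v^{\circ T}Q^{-1}v^\circ\ne0.$$

It follows that $\partial_\xi\phi(\nu,0)\ne0$ for all small $\nu\ne0$. Fix such $\nu$, and impose on the final matrix the equations $\phi=0$ and $v'=w$ (or $v'=\hat v$). At $\xi=\tau=0$ their Jacobian in $(\xi,v')$ is triangular and nonsingular. The implicit function theorem solves them for small $\tau$, with $\xi=O(\tau)$. $\square$

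By continuity, any finite sequence of ideal blocks joined by these switches can be realized to any accuracy. Below we plan one finite sequence at a time, from the matrix actually reached, and take the deviations to have a sufficiently small sum. Failure follows from Lemma 3.1 if every block has $|h_j-1|<\kappa$, while $h_j\not\to1$.

For an ideal block along $v$ in an invariant plane $\Pi$, let $p\in\Pi$ be a unit vector orthogonal to $v$, and let $A_{ij}$ be the entries of $A$ in the basis $(v,p)$. Denote

$$m=v^TQ^{-1}v,\qquad l=p^TQ^{-1}v,\qquad\sigma=\det(A|_\Pi)/A_{11}.$$

Since $\tilde s=(Q^{-1}-\zeta_+I)v$ and $V^Tp=p-lv/(m-\zeta_+)$, update (2) gives, on $\Pi$,

$$H_+-Q^{-1}=V(H-Q^{-1}+\delta I)V^T=e_+pp^T,\qquad e_+=\sigma_+-\frac{\det(Q^{-1}-\zeta_+I)}{m-\zeta_+},\tag{13}$$

$$\sigma_+=\sigma+A_{11}\left(\frac{A_{12}}{A_{11}}-\frac l{m-\zeta_+}\right)^2.\tag{14}$$

The second eigenvector of $QH_+$ in $\Pi$ is $Qp$, with eigenvalue $1+e_+p^TQp$.

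### 3.2. Proof of Theorem 3.1

Multiplying $f$ by a constant and dividing $\zeta_k,A_k$ by it preserves the iterates. We may therefore assume that $\overline\zeta$ is very small compared with $\kappa$. This also secures Assumption 2.2.

**Case 1: $\zeta_k$ has no limit.** Take $N=2$, $Q=I$ and $H_1=I$. In a block starting at $j$, the second eigenvalue of $H_k$ is $1+\zeta_k-\zeta_j$. Make a plane switch at some $k\ge j+3$ with $|\zeta_k-\zeta_j|>(\limsup\zeta_i-\liminf\zeta_i)/3$, and repeat.

**Case 2: $\sum\delta_k^2=\infty$.** Take $N=2$, $H_1=Q^{-1}=\operatorname{diag}(2,1)$, and $v$ with $l\ne0$. At the start of each block, $H-Q^{-1}$ is a bounded multiple of $ss^T$, where $s=Q^{-1}v$. Since $Vs=\zeta_+Vv$, formula (13) gives $e=O(\overline\zeta)$ after one step. Each later step changes $e$ by $O(\overline\zeta)$.

By (14), each later step also increases $\sigma$ by $l^2\delta^2/[(m-\zeta)(m-\zeta_+)^2]$. Hence $e$ would tend to infinity in an infinite block. Make a plane switch when $e\,p^TQp$ first exceeds $\kappa/2$. The new direction $Qp$ is again not an eigenvector of $Q$, so we can repeat.

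**Case 3: $\zeta_k\to\zeta_*$ and $\sum\delta_k^2<\infty$.** Denote $\zeta_k'=\zeta_k-\zeta_*$. The violation of (V) enters through the following lemma.

**Lemma 3.3.** *For any $n$, $\epsilon>0$, $\lambda>0$ and $q\in\mathcal R^2$ there are numbers $c_n,\dots,c_{n'}$ with $|c_k|\le\lambda|\delta_k|$ such that the partial sums of $c_k(1,\zeta_k')$ stay within $\epsilon$ of the segment $[0,q]$ and end within $\epsilon$ of $q$.*

**Proof.** Maximize $\sum_{k=n}^{n'}c_k\zeta_k'$ subject to $|c_k|\le|\delta_k|$ and $|c_n+\dots+c_j|\le1$ for all $j$. By linear programming duality, the maximum equals

$$\min\Big\{\sum_{k=n}^{n'}\big(|\alpha_{k+1}-\alpha_k|+|\delta_k||\zeta_k'-\alpha_k|\big):\ \alpha_{n'+1}=0\Big\}.$$

Suppose that these values are bounded as $n'\to\infty$. A diagonal limit of the minimizers then has bounded variation and satisfies $\sum|\delta_k||\zeta_k'-\alpha_k|<\infty$. Together with $\sum\delta_k^2<\infty$ and (4), this gives (V), a contradiction.

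The maxima are thus unbounded. For $q=(0,q_2)$ with $q_2>0$, multiply a maximizer by a small factor, taking its value so large that the second coordinate still reaches $q_2$. Keep the terms from the minimum of this coordinate preceding that moment until it has first increased by $q_2$. For $q_2<0$ change the signs.

For $q=(q_1,0)$, use a small fixed multiple of $|\delta_k|$ on a late interval. This works because $\sum|\delta_k|=\infty$ and $\zeta_k'\to0$. A general segment is approximated by a staircase. $\square$

Take $N=3$ and $Q^{-1}=I+zz^T$. After an ideal step along $v\in\Pi$, we describe the state by $q=(\sigma,D)$, where $D=\sigma(m-\zeta_*)$. Together with the current shift, it determines $v$ and $A|_\Pi$ up to a symmetry of $Q$. The conditions $l\ne0$ and $e>0$, evaluated at shift $\zeta_*$, define the open convex set

$$\Omega=\{(\sigma,D):\ D>(1-\zeta_*)(2-\zeta_*),\ \ (1-\zeta_*)\sigma<D<(2-\zeta_*)\sigma\}.$$

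Fix $q^*\in\Omega$ with $e\,p^TQp=\kappa/2$. At constant shift $\zeta_*$, a plane switch from $q^*$ followed by one ideal step gives a state $q^\circ$. By (13), its coefficient is $e|Vp|^2$, where $V$ belongs to the pair $(p,Qp)$. This number is positive, because $p$ is not parallel to $p-\zeta_*Qp$. Also $Qp$ is not an eigenvector of $Q$. Thus $q^\circ\in\Omega$.

Fix a compact convex neighbourhood $\Omega_0\subset\Omega$ of the segment $[q^\circ,q^*]$, and let $\mathcal K$ be the corresponding set of matrices. We show that, at all times after a large $k_0$, the state can be led from near $q^\circ$ to within a prescribed small distance of $q^*$.

*Detours.* By (14), a further step along $v$ changes $q$ by $O(\delta^2)$. A *detour at $k$* interrupts these steps at index $k-3$ by a block of three or four steps along $w$, and then continues along the new vector $\hat v$. Lemma 3.2 provides both switches.

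The ideal block along $w$ leaves $A|_\Pi$ unchanged. At its end, $H=Q^{-1}+e\,pp^T+\Delta I$ on $\Pi$, where

$$\Delta=\Delta_k:=\zeta_k-\zeta_{k-3}\qquad\text{or}\qquad\Delta=\Delta_k+\delta_k.$$

Solving $H\hat v=hQ^{-1}\hat v$ to first order gives, with errors $O(\Delta^2)$,

$$h=1+\frac\Delta m,\qquad\hat v=v+\frac{l\Delta}{em}\,p,\qquad m'=m+\frac{2l^2\Delta}{em}.$$

Here $m'$, and $\sigma'$ below, refer to $\hat v$. The determinant of $A|_\Pi$ has not changed, so $\sigma'(m'-\zeta_{k-3})=\sigma(m-\zeta_{k-3})+O(\Delta^2)$. By (14), the next update changes $\sigma'$ only to second order. The detour therefore changes $q$ by

$$-\Lambda\Delta\,(1,\zeta_k')+O\Big(\sum_{|i-k|\le3}\delta_i^2\Big),\qquad\Lambda=\frac{2\sigma l^2}{em(m-\zeta_{k-3})}.\tag{15}$$

On $\Omega_0$ we have $0<\Lambda_0\le\Lambda\le C$.

*Choice of detours.* Let $q$ be the present state. Apply Lemma 3.3 to $q^*-q$, with $\lambda=2^{-9}\Lambda_0$ and with $n$ at least seven steps ahead. For $n\le k\le n'$ put

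$$a_k=-\tfrac12\Lambda_0\Delta_k-\tfrac14\Lambda_0\delta_k+2^7c_k.$$

This number lies in the convex hull of the three available values $0$, $-\Lambda\Delta_k$ and $-\Lambda(\Delta_k+\delta_k)$, where $0$ means no detour.

Let $o(1)$ denote quantities that vanish as $k_0\to\infty$, uniformly in $n'\ge n\ge k_0$. Since $2\delta_k\zeta_k'=\zeta_{k+1}'^2-\zeta_k'^2-\delta_k^2$, the first two terms of $a_k$ contribute $o(1)$ to every partial sum of $a_k(1,\zeta_k')$.

Detours must be at least seven indices apart. Take independent fair bits, and let $\chi_k=1$ if bit $k$ is one and the six preceding bits are zero, and $\chi_k=0$ otherwise. The indices with $\chi_k=1$ have the required spacing. The variables $\chi_k$ have mean $2^{-7}$ and are independent within each residue class modulo 7. Since $\sum a_k^2=o(1)$, Kolmogorov's maximal inequality gives an outcome for which

$$\sum_{k=n}^j\chi_ka_k(1,\zeta_k')=\sum_{k=n}^jc_k(1,\zeta_k')+o(1),\qquad n\le j\le n'.\tag{16}$$

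At each selected index, choose an available value $\hat a_k$ so that $(\hat a_k-a_k)(1,\zeta_k')$ has a nonpositive inner product with the sum of the earlier vectors of this form. This is possible because $a_k$ lies in the convex hull. The squared norm of the sum is then at most $C\sum_{i\ge k_0}\delta_i^2=o(1)$. By (15), (16) and induction, the state stays in $\Omega_0$ and ends within $\epsilon+o(1)$ of $q^*$.

*The whole run.* Take $A_1=Q^{-1}-\zeta_*I+e\,pp^T$ corresponding to $q^\circ$. Run the first block along $w$ until $k_0$, and switch to $\hat v$. Lead the state near $q^*$ and make a plane switch. For small $\epsilon$ and large $k_0$, the state is again near $q^\circ$, and we repeat.

Every block after a plane switch starts with $h_j-1$ close to $\kappa/2$. All other blocks start with $|h_j-1|=O(\overline\zeta)$. After $k_0$, the eigenvalue along $w$ is $1+\zeta_k-\zeta_j=1+o(1)$, where $j$ is the end of the last block along $w$. Thus Lemma 3.2 remains applicable throughout, and the method fails. $\square$

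### 3.3. Proof of Theorem 3.2

Take $N=2$ and $Q^{-1}=\operatorname{diag}(1+\lambda,1)$, with $\lambda>0$ small compared with $\kappa$. Use blocks of three steps joined by plane switches. Section 3.1 applies, because in the runs below $\zeta_+$ is a smooth function of the data and is invariant under a common scaling of $s$ and $y$. The ideal directions alternate between a vector $v$ and the direction of $Qp$. Let $m$ and $m'$ be the values of $v^TQ^{-1}v$ for the current and the next direction.

For constant $\mu$, let $v$ be a coordinate vector, $A_1=(1-\mu)Q^{-1}$ and $\zeta_1=\mu$. Ideal blocks preserve $A$ and set $\zeta=\mu m$. The next block thus starts with $h=1+\mu(m/m'-1)$, where $\{m,m'\}=\{1,1+\lambda\}$. This proves failure.

For rule (3), take $v$ close to a coordinate vector, so that $0<|l|\ll\lambda$. Both directions have the same angle $\theta$, with $\tan\theta=|l|/m$. Start with $\zeta_1=m-|l|$ and $A_1=\tilde s\tilde s^T/|l|$, where $\tilde s=(Q^{-1}-\zeta_1I)v$. Then $H_1v=Q^{-1}v$ and $\|A_1\|=2|l|$.

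While $A$ is small and $\zeta$ is close to one, rule (3) gives

$$0.4(A_{11}+|l|)\le\tilde b=(1-\mu)m\le0.6A_{11}+2|l|.$$

By (2),

$$(A_+)_{11}=\tilde b\le0.6A_{11}+2|l|,\qquad(A_+)_{22}\le\Big(\sqrt{A_{22}}+\frac{|l|\sqrt{A_{11}}}{\tilde b}\Big)^2+\frac{l^2}{\tilde b}\le1.1A_{22}+C|l|.$$

A switch exchanges the two diagonal entries up to $O(|l|)$. Since $0.6\cdot1.1<1$, induction gives $\|A\|=O(|l|)$ and $\zeta_+=m+O(|l|)$ throughout, with absolute constants. Each new block therefore starts with $h=m/m'+O(|l|)$. For $|l|/\lambda$ small, $|h-1|$ is bounded away from zero and is less than $\kappa$, so the method fails. $\square$
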